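# What Degree Sorting Estimates When Degrees Are Tied

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorting nodes by degree and averaging edges over blocks is one of the cheapest ways to estimate a graphon. Its known guarantees require expected degrees to separate the nodes. We determine the limit of the joint graph sorting estimator of Sogan and Rebafka under a mild nondegeneracy condition, without monotonicity or smoothness. Ties are broken by a Gaussian field that depends on the graphon, so the sorted histogram is informative even when all expected degrees are equal. The limit is random for a fixed number of networks and deterministic for a growing number, and it yields a necessary and sufficient condition for consistency. We then show that every dense stochastic block model, with or without tied degrees, can be estimated at rate $n^{-1/2}$ from the edge counts between the degree classes of a single network. Pooling can erase this information: for a five-block model, joint sorting of many networks has the same limit as under the Erdős–Rényi model. Beyond block models, we construct two inequivalent graphons of rank 17 with identical sorting limits.

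## 1 INTRODUCTION

Estimating a graphon from networks with distinct node sets requires aligning their nodes. The Joint Graph Sorting (JGS) estimator of Sogan and Rebafka (2026a) ranks all nodes of all networks by normalized degree and computes one histogram. Like the single-network estimator of Chan and Airoldi (2014), it is analyzed under the assumption that the degree function is strictly increasing.

Sogan and Rebafka also test JGS on two balanced block models in which all nodes have the same expected degree. There, the degree of a node is exactly independent of its block. One would expect the ranking to be useless and the histogram to be flat, with squared error $0.160$. The reported errors are $0.075$ and $0.082$. This raises the question that we answer: *what does degree sorting estimate when degrees do not identify the nodes, and what can be recovered from it?*

The mechanism is simple. The latent positions in a network are a random sample, so some types are overrepresented by about $\sqrt n$ nodes. This shifts the degrees of all nodes of a given type together, by an amount comparable to their individual noise. Each network therefore breaks its ties in its own random direction.

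**Main contributions.**

1. We find the $L^2$ limit of JGS for measurable graphons, for a fixed or growing number of networks of comparable sizes (Theorem 3.1). JGS estimates the edge probabilities consistently exactly when the graphon is a function of the two expected degrees (Corollary 3.2).
2. For a constant degree function, we express the pooled limit through Gaussian copulas and determine when it is flat (Proposition 3.3). For the two models above, the limiting error is about $0.065$.
3. We estimate every stochastic block model at rate $n^{-1/2}$ from the joint degree matrix of one network (Theorem 3.4).
4. We show that the sorting limits do not identify all finite-rank graphons (Theorem 3.5).

**Related Works.** Borgs et al. (2015) extend degree sorting to sparse graphs and unbounded graphons, again through a representative with strictly monotone degrees. Janson (2020) shows that a monotone representative need not exist. Sogan and Rebafka (2026b) address ties by replacing degrees with rooted motif signatures.

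The closest results to Theorem 3.4 are the largest gaps algorithm of Channarond et al. (2012) and the graph pencil method of Gunderson et al. (2024). Both require the blocks to have distinct expected degrees. This restriction is unavoidable for methods that use only limiting tree densities, since these are the same for a regular graphon and for the constant of equal density. See Dan (2026) for consequences in testing. We remove the restriction by using fluctuations.

Degree distributions of graphon samples are studied by Bickel et al. (2011). Delmas et al. (2021) obtain their Gaussian fluctuations for increasing degree functions. The field used below appears there as a correction of order $n^{-1/2}$, whereas under ties it changes the limit of the estimator itself. Regularity also produces non-Gaussian limits for subgraph counts (Bhattacharya et al., 2023). Theorem 3.5 resembles a problem of tomography with unknown directions (Panaretos, 2009). Its proof uses a pair of non-congruent isoparametric polynomials due to Ferus et al. (1981).

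## 2 BACKGROUND

**Graphon model.** A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$. A sample with $n$ nodes has independent uniform positions $U_i$ and, given these, independent edges $A_{ij}\sim\mathrm{Bernoulli}(W(U_i,U_j))$ for $i<j$. Two graphons are *equivalent* if they generate the same random graphs. Their arrays $(W(U_i,U_j))_{i\ne j}$ then have the same law (Borgs et al., 2010). Throughout, $U,U'$ are uniform, $Z,Z'$ are standard normal, and all four are independent.

**Degree fluctuations.** Define
$$g(u)=\int_0^1W(u,t)\,dt,\qquad \sigma^2(u)=\int_0^1W(u,t)(1-W(u,t))\,dt,$$
$$C(u,v)=\int_0^1W(u,t)W(v,t)\,dt-g(u)g(v).$$
Thus $C(u,u)+\sigma^2(u)=g(u)(1-g(u))$. Let $\gamma$ be the law on $L^2[0,1]$ of the centered Gaussian field $X$ with covariance $C$. Informally, a node at position $u$ has normalized degree
$$g(u)+\frac{X(u)+\sigma(u)Z}{\sqrt n},$$
where $X$ is shared by the whole network and $Z$ belongs to the node.

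**Ties.** A position $u$ is *tied* if $g(u)$ is an atom of the law of $g(U)$. Let $\mathcal T$ be the set of tied positions. We call $W$ *regular* if $g$ is a.e. constant. We call it *degree-determined* if $W(u,v)=w(g(u),g(v))$ a.e. for some measurable $w$.

**Condition 2.1 (Nondegeneracy).** (a) $\sigma>0$ a.e. on $\mathcal T$. (b) The law of $g(U)$ has no singular continuous part.

Part (a) only excludes tied positions whose entire row is $\{0,1\}$-valued. Part (b) is needed only to obtain an explicit range for the number of histogram blocks.

## 3 JOINT GRAPH SORTING WITH TIED DEGREES

We observe $M$ independent samples from $W$, with sizes $n_m\in[c_0n,n/c_0]$ for a fixed $c_0\in(0,1]$. Put $N=\sum_m n_m$ and $S=\sum_m n_m^2$. We let $n\to\infty$ in one of two regimes.

- **(F)** $M$ is fixed and $n_m/n\to\tau_m$ for each $m$.
- **(G)** $M\to\infty$ at any speed, and the empirical law of the ratios $n_m/n$ converges to a law $\Lambda$.

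### 3.1 Estimation

**The JGS estimator.** Rank all $N$ nodes by their normalized degrees $d_i^{(m)}=(n_m-1)^{-1}\sum_jA^{(m)}_{ij}$, ordering equal values arbitrarily. A node of rank $R$ receives the position $\widehat U_i^{(m)}=(R-\frac12)/N$. Split $[0,1]$ into equal intervals $I_1,\dots,I_k$, and let $J_s^{(m)}=\{i:\widehat U_i^{(m)}\in I_s\}$. On $I_s\times I_t$, the estimator is
$$\widehat W=\frac{\sum_m\sum_{i\in J^{(m)}_s}\sum_{j\in J^{(m)}_t}A^{(m)}_{ij}}{\max\big(1,\sum_m|J_s^{(m)}||J_t^{(m)}|\big)}.$$
Its error on the edge probabilities, which does not depend on a choice of representative for $W$, is
$$\mathcal L_n=\frac1S\sum_m\sum_{i\ne j}\Big(\widehat W(\widehat U^{(m)}_i,\widehat U^{(m)}_j)-W(U^{(m)}_i,U^{(m)}_j)\Big)^2.$$

**The limit graphon.** In the limit, a network is described by its relative size and its field, $\theta=(\tau,X)\in\Theta=[c_0,1/c_0]\times L^2[0,1]$. A random node of this network has the *score*
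$$Y=\Big(g(U),\ \mathbf 1_{\mathcal T}(U)\,\frac{X(U)+\sigma(U)Z}{\sqrt\tau}\Big).$$
Scores are ordered lexicographically. Let $P_\theta$ be the law of $Y$. For a probability measure $Q$ on $\Theta$, define
$$P_Q=\frac{\int\tau P_\theta\,dQ}{\int\tau\,dQ},\qquad F_Q(y)=P_Q\{y':y'\le y\}.$$
Now draw $\theta$ with probability proportional to $\tau^2\,dQ$. Form two scores $Y,Y'$ from this same $\theta$, using $(U,Z)$ and $(U',Z')$. Their joint ranks are $T=F_Q(Y)$ and $T'=F_Q(Y')$. Set
$$W_Q(x,y)=\mathbb E[W(U,U')\mid T=x,T'=y],\qquad \mathcal L(Q)=\mathbb E\big(W(U,U')-W_Q(T,T')\big)^2.$$
The pair $(T,T')$ has an a.e. positive density (see Definition A.1), so $W_Q$ is defined a.e.

**A deconvolution estimator for block models.** The *joint degree matrix* of a network records the number of edges between each pair of degree values. Together with $n$, it is the same information as the sorted degrees and the histogram with one block per degree value. Given the number $K$ of communities, the following procedure uses only this information. Write $\chi_{\mu,v}(t)=\exp(\mathrm i\mu t-vt^2/2)$.

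1. Cut the sorted normalized degrees at every gap larger than $n^{-1/4}$, and number the groups $1,2,\dots$ in order. For a node $i$ in group $\ell$, with group mean $\bar d_\ell$, put $y_i=\ell+\sqrt n\,(d_i-\bar d_\ell)$. Compute
$$\widehat\varphi(t)=\frac1n\sum_ie^{\mathrm ity_i},\qquad \widehat\kappa(s,t)=\frac1{n^2}\sum_{i,j}A_{ij}e^{\mathrm isy_i+\mathrm ity_j}.$$
2. Minimize $\|\widehat\varphi-\sum_{a\le K}\pi_a\chi_{\mu_a,v_a}\|_{L^2[-1,1]}$, to within $1/n$, over probability vectors $\pi$, real $\mu_a$ and $v_a\ge0$. Denote the fitted weights and components by $\widehat\pi_a$ and $\widehat\chi_a$.
3. Let $\widehat\beta$ minimize $\|\widehat\kappa-\sum_{a,b}\beta_{ab}\widehat\pi_a\widehat\pi_b\,\widehat\chi_a\otimes\widehat\chi_b\|_{L^2([-1,1]^2)}$ over real matrices $\beta$.

The cuts in Step 1 follow the idea of Channarond et al. (2012). Steps 2 and 3 separate tied communities without classifying their nodes.

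### 3.2 Theoretical results

All proofs are in the supplementary material.

**Theorem 3.1 (Limit of JGS).** *Assume Condition 2.1, $k\to\infty$ and $k=o(\sqrt n)$. In regime (F), let $Q=\frac1M\sum_m\delta_{(\tau_m,X_m)}$ with independent $X_m\sim\gamma$. In regime (G), let $Q=\Lambda\otimes\gamma$. Then*
$$(\widehat W,\mathcal L_n)\longrightarrow(W_Q,\mathcal L(Q))$$
*in distribution in $L^2([0,1]^2)\times\mathbb R$. Without Condition 2.1(b), the same holds if $k\to\infty$ slowly enough.*

If there are no ties, $W_Q$ is the conditional mean of $W$ given the two expected degrees, written on the quantile scale. Ties add information, but never enough to restore consistency.

**Corollary 3.2 (Exact condition for consistency).** *Under the assumptions of Theorem 3.1, the following hold.*

*(i) $\mathcal L_n\to0$ in probability if and only if $W$ is degree-determined.*

*(ii) In that case $\mathbb E\|\widehat W-W^\uparrow\|_{L^2}^2\to0$, where $W^\uparrow(x,y)=w(G^{-1}(x),G^{-1}(y))$ and $G^{-1}$ is the quantile function of $g(U)$.*

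*(iii) Otherwise, if $M$ is fixed and all sizes equal $n$, then $\liminf\mathbb E\inf_{W'}\|\widehat W-W'\|^2_{L^2}>0$, where $W'$ ranges over the graphons equivalent to $W$.*

For a regular graphon with $g\equiv p$, put $r=C(U,U')/(p(1-p))$. This is a normalized number of common neighbors. Let $c_r$ be the density of the Gaussian copula with correlation $r$.

**Proposition 3.3 (Regular graphons).** *Let $W$ be regular and non-constant, with $\sigma>0$ a.e.*

*(i) In regime (F), almost surely $W_Q$ is non-constant and $\mathcal L(Q)<\|W-p\|_{L^2}^2$.*

*(ii) In regime (G) with all sizes equal to $n$,*
$$W_Q(x,y)=\frac{\mathbb E[W(U,U')\,c_r(x,y)]}{\mathbb E[c_r(x,y)]}.\tag{1}$$

*(iii) In regime (G) with any $\Lambda$, $W_Q$ is constant if and only if $\mathbb E[W(U,U')\mid r]=p$ almost surely.*

In regime (G), the rank $T$ of a node is independent of its position $U$. The information in (1) comes entirely from the correlation between two ranks in the same network.

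For block models, the blur caused by the noise $Z$ can be removed.

**Theorem 3.4 (One sorted network determines every block model).** *Consider a fixed stochastic block model with $K$ communities, labels drawn independently with probabilities $\pi_a>0$, and a connection matrix $\beta$ with pairwise distinct rows. From one network with $n$ nodes, the deconvolution estimator satisfies, up to a permutation of the communities,*
$$\max_a|\widehat\pi_a-\pi_a|+\max_{a,b}|\widehat\beta_{ab}-\beta_{ab}|=O_{\mathbb P}(n^{-1/2}).$$

Every block model has such a representation, and Condition 2.1 is not needed. For $K\ge2$, the rate for $\pi$ cannot be improved even if the labels are observed.

**Pooling can erase the signal.** Arrange five equally likely communities in a cycle. Connect nodes with probability $1/2$ within a community, $1$ between adjacent communities, and $0$ otherwise. Then $p=1/2$ and $\sigma^2=1/20$. Moreover, $r=4/5$ within a community and $r=-1/5$ between any two different communities, so $\mathbb E[W\mid r]=1/2$. By Proposition 3.3(iii), JGS converges in regime (G) to the constant $1/2$, as it does for Erdős–Rényi graphs. Yet by Theorem 3.4, any one of these networks, sorted alone and deconvolved, recovers the model.

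Finally, one may keep the networks separate and study the distribution of their sorted summaries. For a regular graphon, put $z=X(U)+\sigma(U)Z$ and $z'=X(U')+\sigma(U')Z'$, and define
$$\rho_X=\mathbb P(z\in\cdot\mid X),\qquad \kappa_X=\mathbb E\big[W(U,U')\mathbf 1\{(z,z')\in\cdot\}\mid X\big].$$
These are the population versions of the rescaled degree distribution and joint degree matrix.

**Theorem 3.5 (Failure beyond block models).** *There are two inequivalent regular graphons of rank 17, with values in $[1/4,3/4]$ and density $1/2$, for which $(\rho_X,\kappa_X)$ has the same law under $X\sim\gamma$. Their JGS limits have the same law in both regimes, for every choice of network sizes.*

## 4 NUMERICAL COMPARISON

We compare the limits in regime (G), for equal sizes, with Table 1 of Sogan and Rebafka (2026a). No new simulations were run.

Their graphon 10 is $W(u,v)=|u-v|$. It has no ties and $T=|2U-1|$. Hence $W_Q(x,y)=\max(x,y)/2$ and $\|W_Q-W\|^2_{L^2}=1/24$. Graphon 11 is its complement and gives the same value. These graphons are not degree-determined, so an atomless degree distribution does not suffice for consistency.

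Graphons 12 and 13 are the two balanced block models. With $z=\Phi^{-1}(x)$ and $z'=\Phi^{-1}(y)$, they equal $0.4\pm0.4\,\mathrm{sign}(zz')$. In both, $r$ is $2/3$ within blocks and $-2/3$ across blocks. Formula (1) gives
$$W_Q(x,y)=0.4\pm0.4\tanh(1.2\,zz'),$$
$$\|W_Q-W\|^2_{L^2}=0.16\,\mathbb E\big(1-\tanh(1.2|ZZ'|)\big)^2\approx0.0646.$$

**Table 1.** Integrated squared error ($\times10^{-3}$).

| ID | Conditional mean given expected degrees | Limit in Theorem 3.1 | Reported for JGS |
|---|---|---|---|
| 10 | 41.7 | 41.7 | 43.65 |
| 11 | 41.7 | 41.7 | 43.77 |
| 12 | 160 | 64.6 | 75.35 |
| 13 | 160 | 64.6 | 81.6 |

The experiments use 200 networks with 10 to 100 nodes and a finer histogram than our theorem covers, so the comparison is only indicative. The limits are nevertheless close to the reported errors in all four cases.

## 5 CONCLUSION

Equal expected degrees do not make degree sorting uninformative. Each network shows a blurred view of the graphon in a random direction. One such view determines any block model, while pooling many views can cancel the signal.

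The effect relies on dense networks with independently sampled positions. If community sizes are fixed at their expectations, the field $X$ vanishes. Theorem 3.1 also stops short of $k\asymp\sqrt n$, the order that Sogan and Rebafka recommend for fixed $M$. At that resolution, a block of tied nodes contains only a bounded number of distinct degrees. We leave this case open, as well as the question of whether Theorem 3.5 can hold for Lipschitz graphons on $[0,1]^2$.

## References

Bhattacharya, B. B., Chatterjee, A., and Janson, S. (2023). Fluctuations of subgraph counts in graphon based random graphs. *Combin. Probab. Comput.* 32.

Bickel, P. J., Chen, A., and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39.

Borgs, C., Chayes, J. T., Cohn, H., and Ganguly, S. (2015). Consistent nonparametric estimation for heavy-tailed sparse graphs. arXiv:1508.06675.

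Borgs, C., Chayes, J. T., and Lovász, L. (2010). Moments of two-variable functions and the uniqueness of graph limits. *Geom. Funct. Anal.* 19.

Chan, S. H. and Airoldi, E. M. (2014). A consistent histogram estimator for exchangeable graph models. *ICML*.

Channarond, A., Daudin, J.-J., and Robin, S. (2012). Classification and estimation in the stochastic block model based on the empirical degrees. *Electron. J. Stat.* 6.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.

Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

Delmas, J.-F., Dhersin, J.-S., and Sciauveau, M. (2021). Asymptotic for the cumulative distribution function of the degrees and homomorphism densities for random graphs sampled from a graphon. *Random Structures Algorithms* 58.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

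Ferus, D., Karcher, H., and Münzner, H.-F. (1981). Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.* 177.

Gunderson, L. M., Bravo-Hermsdorff, G., and Orbanz, P. (2024). The graph pencil method: mapping subgraph densities to stochastic block models. arXiv:2402.00188.

Janson, S. (2020). A graphon counter example. arXiv:1909.02911.

Panaretos, V. M. (2009). On random tomography with unobservable projection angles. *Ann. Statist.* 37.

Sogan, R. B. and Rebafka, T. (2026a). Low-complexity and consistent graphon estimation from multiple networks. *AISTATS*; arXiv:2603.15578.

Sogan, R. B. and Rebafka, T. (2026b). Beyond degree: rooted motif signatures for latent position identifiability in graphon models. arXiv:2607.01358.

---

# Supplementary Materials

## A PROOFS OF THEORETICAL RESULTS

**Definition A.1 (Notations).** Below, $B,B'$ are Borel subsets of $[0,1]$, and $\|\cdot\|_{\rm TV}$ is the total variation norm.

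**(i) Rank densities.** Let $P^B_\theta$ be the law of $Y$ restricted to the event $U\in B$. By Condition 2.1(a), all the measures $P_\theta$ and $P_Q$ are atomless and have the same null sets. The possible scores embed in $\mathbb R$ by a strictly increasing Borel map, obtained by inserting an interval of length $2^{-j}$ at the $j$th atom of $g(U)$. Hence $F_Q$ sends $P_Q$ to the uniform law and is injective off a null set. We can therefore write
$$P^B_\theta=q^B_{Q,\theta}(F_Q)\cdot P_Q,$$
where $q^B_{Q,\theta}$ is the Lebesgue density of the image of $P_\theta^B$ under $F_Q$. It is a.e. positive for $B=[0,1]$.

**(ii) Pair densities.** For a bounded kernel $V$, let $h_Q[V]$ be the density of $\mathbb E[V(U,U')\mathbf 1\{(T,T')\in\cdot\}]$. Then $\|h_Q[V]\|_1\le\|V\|_1$ and
$$h_Q[\mathbf 1_{B\times B'}]=\frac{\int\tau^2\,q^B_{Q,\theta}\otimes q^{B'}_{Q,\theta}\,dQ}{\int\tau^2\,dQ}.\tag{2}$$
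Thus $h_Q[1]>0$ a.e., and $W_Q=h_Q[W]/h_Q[1]$.

**(iii) Empirical densities.** On $I_s$ and $I_s\times I_t$ respectively, set
$$\widehat q^B_m=\frac k{n_m}\#\{i\in J_s^{(m)}:U_i^{(m)}\in B\},\qquad \widehat h[V]=\frac{k^2}S\sum_m\sum_{i\in J^{(m)}_s}\sum_{j\in J^{(m)}_t}V(U^{(m)}_i,U^{(m)}_j).$$
Define $\widehat h[A]$ in the same way from the entries $A^{(m)}_{ij}$. Then $\widehat W=\widehat h[A]/\widehat h[1]$, with $0/0=0$.

**(iv) Empirical fields and degrees.** Put
$$X^{(m)}(u)=\frac1{\sqrt{n_m}}\sum_j\big(W(u,U_j^{(m)})-g(u)\big),\qquad\theta_m=\Big(\frac{n_m}n,X^{(m)}\Big),\qquad Q_n=\frac1M\sum_m\delta_{\theta_m}.$$
Let $\mu_m^B=n_m^{-1}\sum_{i:U_i^{(m)}\in B}\delta_{d_i^{(m)}}$, and let $\bar\mu=\sum_m(n_m/N)\mu_m^{[0,1]}$. The map $\iota_n(a,z)=a+z/\sqrt n$ converts scores into degrees. We write $\iota_nP$ for the image of a measure $P$.

**(v) Interval norm.** For a signed measure $\nu$ on $\mathbb R$, let $\|\nu\|_{(k)}=\sup\sum_l|\nu(E_l)|$, over families of at most $k$ disjoint intervals, single points allowed. Such norms are standard in density estimation (Devroye and Lugosi, 2001). The approximation error of network $m$ is
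$$e_m^B=\|\mu_m^B-\iota_nP^B_{\theta_m}\|_{(k)}.$$

### A.1 Proof of Theorem 3.1

We use four lemmas. The first gives continuity of the limit objects. The second removes the edge noise, although the ranks depend on the edges. The third approximates the degrees, and the fourth converts degrees into ranks.

**Lemma A.2 (Continuity).** *Give $Q$ the weak topology. The maps $\theta\mapsto P^B_\theta$ and $Q\mapsto P_Q$ are continuous in total variation. The map $(Q,\theta)\mapsto q^B_{Q,\theta}$ is continuous in $L^1$, and $Q\mapsto W_Q$ is continuous in $L^2$.*

*Proof.* An $L^2$-convergent sequence of fields has an a.e. convergent subsequence. Since $\sigma>0$ on $\mathcal T$, dominated convergence gives the first claim. Skorokhod's representation theorem and bounded convergence then give the second.

Let $(Q_j,\theta_j)\to(Q,\theta)$, and choose a continuous $\psi$ with $\|\psi-q^B_{Q,\theta}\|_1\le\varepsilon$. Since $F_{Q_j}\to F_Q$ uniformly,
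$$\|P^B_{\theta_j}-\psi(F_{Q_j})P_{Q_j}\|_{\rm TV}\le\varepsilon+o(1).$$
Taking images under $F_{Q_j}$ gives $\|q^B_{Q_j,\theta_j}-\psi\|_1\le\varepsilon+o(1)$, which proves the third claim.

By (2), Skorokhod's theorem and approximation of $V$ by step functions, $Q\mapsto h_Q[V]$ is continuous in $L^1$. As $h_Q[1]>0$ a.e., the bounded ratio $W_Q$ is continuous in measure, and hence in $L^2$. ∎

**Lemma A.3 (Edge noise).** *If $k=o(\sqrt n)$, then $\mathbb E\|\widehat h[A]-\widehat h[W]\|_1\to0$.*

*Proof.* The norm is at most
$$\frac1S\sum_m\max_{s(\cdot),\,\epsilon}\ \sum_{i,j}\epsilon_{s(i)s(j)}\big(A^{(m)}_{ij}-W(U^{(m)}_i,U^{(m)}_j)\big),$$
where the maximum is over the $k^{n_m}$ assignments of nodes to blocks and the $2^{k^2}$ sign matrices. The diagonal contributes at most $n_m$. Given the positions, the rest is a sum of fewer than $n_m^2$ independent, bounded, centered variables. By the sub-Gaussian maximal inequality, each maximum has expectation $O(n+n\sqrt{n\log k+k^2})=o(n^2)$. ∎

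**Lemma A.4 (Degree approximation).** *Under Condition 2.1, if $k=o(\sqrt n)$, then $\max_m\mathbb Ee^B_m\to0$ for every $B$. Under Condition 2.1(a) alone, this holds for every fixed $k$.*

*Proof.* It suffices to treat one network along an arbitrary sequence of sizes. Call its size $n$ and its field $X_n$. We compare $\mu=\mu^B$ with $\tilde\mu$, the law given $X_n$ of
$$g(U)+\mathbf 1_{\mathcal T}(U)\frac{X_n(U)+\sigma(U)Z}{\sqrt n},$$
restricted to $U\in B$. Both measures are additive in $B$ and have expected mass $|B|$. Discarding a set of arbitrarily small measure, we reduce to two cases: either $B\subset\mathcal T^c$, or $B\subset\{g=a,\ \sigma\ge\sigma_0\}$ for an atom $a$ and some $\sigma_0>0$.

Divide an interval $D$ into cells $E$. A family of $k$ intervals partially overlaps at most $2k$ cells, so
$$\|\mu-\tilde\mu\|_{(k)}\le\sum_E|\mu(E)-\tilde\mu(E)|+2\max\tilde\mu(\text{union of at most }2k\text{ cells})+(\mu+\tilde\mu)(D^c).\tag{3}$$

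*Case 1: $B\subset\mathcal T^c$.* Here $\tilde\mu$ is a fixed absolutely continuous measure. Cover $[0,1]$ by cells of length $\eta$, with $k\eta\to0$ and $\eta\sqrt n\to\infty$. The third term of (3) is zero, and the second tends to zero by absolute continuity.

Choose $\delta$ with $n^{-1/2}\ll\delta\ll\eta$. Given $U_i$, the degree is $\mathrm{Binomial}(n-1,g(U_i))$, so $\mathbb P(|d_i-g(U_i)|>\delta)\to0$. The points within $\delta$ of a cell boundary have Lebesgue measure $O(\delta/\eta)$, and hence vanishing $\tilde\mu$-measure. Replacing each $d_i$ by $g(U_i)$ thus changes the first term by $o(1)$ in expectation. After this replacement, its expectation is at most $\sum_E\sqrt{\tilde\mu(E)/n}=O((n\eta)^{-1/2})$.

Without Condition 2.1(b), $\tilde\mu$ is still atomless. For fixed $k$, the same argument applies on letting first $n\to\infty$ and then $\eta\to0$.

*Case 2: $B\subset\{g=a,\ \sigma\ge\sigma_0\}$.* Rescale degrees to $z_i=\sqrt n(d_i-a)$, which preserves the norm. Divide $D=[-R,R]$ into $L$ equal cells, where $R$ is fixed and $k\ll L\ll\sqrt n$. The rescaled $\tilde\mu$ has density at most $1/\sigma_0$, so the second term of (3) is $O(k/L)$. The third has expectation $O(R^{-2})$ by Chebyshev's inequality. It remains to show that the first tends to zero in expectation.

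Given all positions, let $z_i$ have mean $m_i$ and variance $v_i$. For $U_i\in B$, we have $m_i=X_n(U_i)+O(n^{-1/2})$, and $v_i-\sigma^2(U_i)\to0$ in probability. Call $i$ *good* if $U_i\in B$ and $v_i\ge\sigma_0^2/2$. The other nodes in $B$ have expected number $o(n)$.

Condition on the positions. For a good node, the Berry–Esseen theorem gives
$$\mathbb P(z_i\in E)=\mathcal N(m_i,v_i)(E)+O(n^{-1/2}),$$
uniformly over intervals $E$. It also gives
$$\Delta_{ij}:=\mathbb P(z_i\in E\mid A_{ij}=1)-\mathbb P(z_i\in E\mid A_{ij}=0)=O(n^{-1/2}).$$
The variables $z_i,z_j$ are independent given $A_{ij}$. For two good nodes, the indicators of $z_i\in E$ and $z_j\in E$ therefore have covariance $\mathrm{Var}(A_{ij})\Delta_{ij}\Delta_{ji}=O(1/n)$. So the mass that good nodes give to a cell has conditional standard deviation $O(n^{-1/2})$. Summing over cells,
$$\mathbb E\sum_E\Big|\mu(E)-\frac1n\sum_{i\text{ good}}\mathcal N(m_i,v_i)(E)\Big|=O(L/\sqrt n)+o(1).$$
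At an expected total variation cost of $o(1)$, we may replace this Gaussian mixture by $n^{-1}\sum_{i:U_i\in B}\mathcal N(X_n(U_i),\sigma^2(U_i))$.

Let $f_z(u,x)$ be $\mathbf 1_B(u)$ times the density of $\mathcal N(x,\sigma^2(u))$ at $z$. It is bounded and Lipschitz in $x$, uniformly in $u$ and $z$. The density of the last mixture minus that of $\tilde\mu$ is $n^{-1}\sum_i\zeta_i$, where
$$\zeta_i=f_z(U_i,X_n(U_i))-\int_0^1f_z(u,X_n(u))\,du.$$
For $i\ne j$, deleting the terms $i$ and $j$ from $X_n$ changes it by at most $2/\sqrt n$ everywhere. After this deletion, $\zeta_i$ and $\zeta_j$ are centered and independent given the other positions. Hence $\mathbb E\zeta_i\zeta_j=O(n^{-1/2})$, and $\mathbb E|n^{-1}\sum_i\zeta_i|=O(n^{-1/4})$ uniformly in $z$. Integrate over $[-R,R]$, then let $n\to\infty$ and finally $R\to\infty$. ∎

**Lemma A.5 (From degrees to ranks).** *Consider a deterministic sequence of collections with their positions, with $k\to\infty$ and $k=o(N)$. Suppose $Q_n\to Q$ and $\|\bar\mu-\iota_nP_{Q_n}\|_{(k)}\to0$. If $m=m(n)$ satisfies $\theta_m\to\theta$ and $e_m^B\to0$, then $\widehat q_m^B\to q^B_{Q,\theta}$ in $L^1$.*

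*Proof.* Write $P=P_Q$ and $F=F_Q$. By Lemma A.2,
$$\|\bar\mu-\iota_nP\|_{(k)}\to0,\qquad\|\mu_m^B-\iota_nP^B_\theta\|_{(k)}\to0.\tag{4}$$
Let $\widehat F$ be the distribution function of $\bar\mu$. For fixed scores $y,y'$ and large $n$, we have $\iota_ny'\le\iota_ny$ exactly when $y'\le y$. Dominated convergence and (4) give $\widehat F(\iota_ny)\to F(y)$ for every $y$.

For $s<k$, let $t_s$ be the largest degree in block $s$ of the pooled ranking. Put $t_0=-\infty$, $t_k=\infty$ and $E_s=(t_{s-1},t_s)$. A node with degree in $E_s$ belongs to block $s$, and all remaining nodes have degrees in $\{t_1,\dots,t_{k-1}\}$. Since $\iota_nP$ and $\iota_nP^B_\theta$ are atomless, (4) shows that this finite set has vanishing mass under $\bar\mu$ and $\mu_m^B$. Each block contains $N/k+O(1)$ nodes, so
$$\sum_s\Big|\iota_nP(E_s)-\frac1k\Big|\to0,\qquad\sum_s\Big|\int_{I_s}\widehat q_m^B-\iota_nP_\theta^B(E_s)\Big|\to0.\tag{5}$$
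Choose a continuous $\psi$ with $\|\psi-q^B_{Q,\theta}\|_1\le\varepsilon$. Then $\|P_\theta^B-\psi(F)P\|_{\rm TV}\le\varepsilon$. By dominated convergence, replacing $F$ by $\widehat F\circ\iota_n$ costs $o(1)$. On $E_s$, the function $\widehat F$ is within $1/k+1/N$ of $s/k$. Uniform continuity of $\psi$ therefore yields
$$\sum_s\big|\iota_nP^B_\theta(E_s)-\psi(s/k)\,\iota_nP(E_s)\big|\le\varepsilon+o(1).$$
Together with (5), this gives $\|\widehat q_m^B-\psi\|_1\le\varepsilon+o(1)$. ∎

*Proof of Theorem 3.1.* Let $W_j\to W$ in $L^1$ be dyadic step functions. The following countably many quantities tend to zero in probability:

- $M^{-1}\sum_me_m^B$, for each dyadic interval $B$, by Lemma A.4;
- $\|\widehat h[A]-\widehat h[W]\|_1$, by Lemma A.3;
- $\iint\widehat h[V]-\iint V$, for $V=W^2$ and $V=|W-W_j|$, since the average of $V(U_i,U_{i'})$ over a network has bias and variance $O(1/n)$.

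Without Condition 2.1(b), a diagonal argument gives the first item for sufficiently slow $k\to\infty$. That condition is not used again.

By the central limit theorem in Hilbert space, the law of $X^{(m)}$ tends to $\gamma$ as $n_m\to\infty$. The fields are independent, so $Q_n\to Q$ in distribution in regime (F). In regime (G), for bounded Lipschitz $f$, the variable $\int f\,dQ_n$ has variance $O(1/M)$ and its mean tends to $\int f\,d(\Lambda\otimes\gamma)$. Thus $Q_n\to Q$ in probability.

By Skorokhod's theorem, we may realize $Q_n$ and all the listed quantities so that they converge almost surely. We then draw each collection from its conditional law given these variables. Fix an outcome on which convergence holds.

The pooled hypothesis of Lemma A.5 holds because $n_m/N\le1/(c_0^2M)$. Fix a dyadic $B$ and $\varepsilon>0$. By tightness of $(Q_n)$ and Markov's inequality, all but a fraction $\varepsilon+o(1)$ of the indices $m$ have $\theta_m$ in a fixed compact set and $e_m^B$ below some sequence tending to zero. Along any sequence of such indices, a subsequence of $\theta_m$ converges. Lemmas A.2 and A.5 then show that $\|\widehat q^B_m-q^B_{Q,\theta_m}\|_1\to0$ uniformly over these indices. The norm is always at most $2$, so
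$$\frac1M\sum_m\|\widehat q_m^B-q^B_{Q,\theta_m}\|_1\to0.$$
Using $Q_n\to Q$, Lemma A.2 and (2), we obtain, for dyadic $B,B'$,
$$\widehat h[\mathbf 1_{B\times B'}]=\sum_m\frac{n_m^2}S\,\widehat q^B_m\otimes\widehat q_m^{B'}\longrightarrow h_Q[\mathbf 1_{B\times B'}]\quad\text{in }L^1.$$
By linearity, $\widehat h[1]\to h_Q[1]$ and $\widehat h[W_j]\to h_Q[W_j]$. Moreover,
$$\|\widehat h[W-W_j]\|_1\le\iint\widehat h[|W-W_j|]\longrightarrow\|W-W_j\|_1.$$
Hence $\widehat h[W]$, and with it $\widehat h[A]$, tends to $h_Q[W]$ in $L^1$. Since $h_Q[1]>0$ a.e. and $0\le\widehat W\le1$, we conclude that $\widehat W\to W_Q$ in $L^2$. Finally,
$$\mathcal L_n=\iint\big(\widehat h[W^2]-2\widehat W\,\widehat h[W]+\widehat W^2\,\widehat h[1]\big)+O(1/n)\longrightarrow\|W\|_{L^2}^2-\iint W_Q^2\,h_Q[1]=\mathcal L(Q).\qquad∎$$

### A.2 Proof of Corollary 3.2

Under $P_Q$, the first coordinate of the score has the law of $g(U)$ and is a nondecreasing function of the uniform variable $F_Q(Y)$. Thus $g(U)=G^{-1}(T)$ almost surely, and this also holds under every $P_\theta$. If $W$ is degree-determined, it follows that $W_Q=W^\uparrow$ and $\mathcal L(Q)=0$ for every $Q$. Theorem 3.1 and boundedness give (ii) and one direction of (i).

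Conversely, suppose $\mathcal L(Q)=0$ for some $Q$. Then for some $\theta$ and almost every $(u,v)$,
$$W(u,v)=W_Q(F_Q(Y),F_Q(Y'))$$
almost surely given $\theta$, $U=u$ and $U'=v$. Let $R_a=\delta_a\otimes\mathcal N(0,1)$ if $a$ is an atom of $g(U)$, and $R_a=\delta_{(a,0)}$ otherwise. The conditional law of $Y$ has the same null sets as $R_{g(u)}$. Integrating the identity against $R_{g(u)}\otimes R_{g(v)}$ expresses $W(u,v)$ as a function of $(g(u),g(v))$. So if $W$ is not degree-determined, then $\mathcal L(Q)>0$ for every $Q$. This proves (i).

For (iii), take $Q_0=\delta_{(1,0)}$. Under $Q_0$, the ranks $T,T'$ are independent and uniform, so
$$\|W_{Q_0}\|_{L^2}^2=\|W\|_{L^2}^2-\mathcal L(Q_0)<\|W\|_{L^2}^2.$$
A centered Gaussian measure on $L^2$ charges every ball around zero. By Lemma A.2, $\|W_Q\|_{L^2}<\|W\|_{L^2}$ with positive probability. Equivalent graphons have the same norm, so $\inf_{W'}\|\widehat W-W'\|_{L^2}\ge\big|\|\widehat W\|_{L^2}-\|W\|_{L^2}\big|$. Theorem 3.1 concludes the proof. ∎

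### A.3 Proof of Proposition 3.3

Let $z,z'$ be the second coordinates of $Y,Y'$. They are almost surely functions of $T,T'$. Also $\mathbb EW_Q(T,T')=p$, so $W_Q$ is constant only if it equals $p$.

(i) The covariance operator of $X$ is the square of the operator with kernel $W-p$. Let the latter have eigenvalues $\lambda_j$, not all zero, and orthonormal eigenfunctions $f_j$. Then $X_m=\sum_j\lambda_j\xi_{mj}f_j$ with independent standard normal $\xi_{mj}$. Given the fields,
$$\mathbb E[(W_Q(T,T')-p)zz']=\mathbb E[(W(U,U')-p)zz']=\frac{\sum_m\tau_m\sum_j\lambda_j^3\xi_{mj}^2}{\sum_m\tau_m^2}.$$
The right side has an atomless law, so it is almost surely nonzero. Hence $W_Q\not\equiv p$, and
$$\mathcal L(Q)=\|W-p\|_{L^2}^2-\mathbb E(W_Q(T,T')-p)^2<\|W-p\|_{L^2}^2.$$

(ii) In regime (G), the field is integrated out. Given $(\tau,U,U')$, the pair $(z,z')$ is centered Gaussian with variances $p(1-p)/\tau$ and correlation $r$. We have $|r|<1$ because $\sigma>0$. If $\tau=1$, then $T=\Phi(z/\sqrt{p(1-p)})$, so $(T,T')$ has conditional density $c_r$. Bayes' formula gives (1).

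(iii) The law of $(T,T')$ given $(U,U')$ depends only on $r$. Thus $\mathbb E[W\mid r]=p$ implies $W_Q\equiv p$. Conversely, if $W_Q\equiv p$, then $\mathbb E[(W-p)(zz')^j]=0$ for every $j\ge0$. By Wick's formula, $\mathbb E[(zz')^j\mid U,U']$ is a polynomial in $r$ of degree exactly $j$. By induction, $\mathbb E[(W-p)r^j]=0$ for all $j$. Since $r$ is bounded, $\mathbb E[W-p\mid r]=0$. ∎

### A.4 Proof of Theorem 3.4

For $\vartheta=(\pi_a,\mu_a,v_a)_{a\le K}$, write $\Psi(\vartheta)=\sum_a\pi_a\chi_{\mu_a,v_a}\in L^2[-1,1]$. Call $\vartheta$ *proper* if its weights are positive and its means are distinct. Let $\mathrm{dist}$ be the Euclidean distance minimized over permutations of the components. The next lemma is a standard kind of identifiability bound (compare Chen, 1995). We prove it because the fitted parameters are unbounded.

**Lemma A.6 (Stability of the mixture fit).** *For each compact set $\mathcal K$ of proper parameters, there is a constant $C_{\mathcal K}$ such that, for all $\vartheta\in\mathcal K$ and all $\vartheta'$ allowed in Step 2,*
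$$\min(1,\mathrm{dist}(\vartheta,\vartheta'))\le C_{\mathcal K}\|\Psi(\vartheta)-\Psi(\vartheta')\|.$$

*Proof.* Functions $\chi_{\mu,v}$ with distinct pairs $(\mu,v)$ are linearly independent over the polynomials. To see this, divide a relation by one of them and differentiate until that term disappears. The derivative of $pe^q$ is $(p'+pq')e^q$, which is nonzero for polynomials $p\ne0$ and $q$ non-constant. Induction on the number of terms applies.

If the lemma fails, there are $\vartheta_j\to\vartheta\in\mathcal K$ and $\vartheta_j'$ at positive distance from $\vartheta_j$, with
$$\|\Psi(\vartheta_j)-\Psi(\vartheta'_j)\|=o\big(\min(1,\mathrm{dist}(\vartheta_j,\vartheta_j'))\big).$$
In particular, $\Psi(\vartheta'_j)\to\Psi(\vartheta)$. Along a subsequence, the weights of $\vartheta_j'$ converge, and each component either converges or has $|\mu|+v\to\infty$. In the second case $\chi_{\mu,v}\to0$ weakly, by dominated convergence or the Riemann–Lebesgue lemma. Since $\vartheta$ has $K$ distinct components of positive weight, linear independence forces $\vartheta_j'\to\vartheta$ after a permutation.

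Along a further subsequence, $(\vartheta'_j-\vartheta_j)/|\vartheta'_j-\vartheta_j|$ converges to a unit vector. As $\Psi$ is continuously differentiable, this vector lies in the kernel of $D\Psi(\vartheta)$. But the partial derivatives are $\chi_a$, $\mathrm i\pi_at\chi_a$ and $-\pi_at^2\chi_a/2$, which are linearly independent. ∎

*Proof of Theorem 3.4.* Let $\pi^n$ be the vector of empirical community proportions. Then $\xi^n=\sqrt n(\pi^n-\pi)$ converges in law to $\xi\sim\mathcal N(0,\mathrm{diag}(\pi)-\pi\pi^\top)$. Put $g_a=(\beta\pi)_a$.

By Hoeffding's inequality, with probability tending to one, every node of community $a$ has $|d_i-g_a|\le n^{-1/3}$, for all $a$. The groups in Step 1 are then the level sets of $g$. We may thus define the $y_i$ using these level sets, and we write $\ell(a)$ for the group of community $a$.

Condition on the labels, and assume $\pi_a^n\ge\pi_a/2$ for all $a$. Each $\bar d_\ell$ has variance $O(n^{-2})$. Replacing it by its conditional mean changes all $y_i$, and hence $\widehat\varphi$ and $\widehat\kappa$, uniformly by $O_{\mathbb P}(n^{-1/2})$. Make this replacement. Now $y_i$ is a constant plus $\frac{\sqrt n}{n-1}\sum_jA_{ij}$. For $i$ in community $a$, denote its conditional mean and variance by $\mu_a^n$ and $v_a^n$.

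*The means are distinct in the limit.* The conditional mean of $d_i$ is $g_a+(\beta\xi^n)_a/\sqrt n+O(1/n)$. Therefore $\vartheta^n=(\pi_a^n,\mu^n_a,v^n_a)_a$ converges in law to $(\pi_a,\mu_a,v_a)_a$, where $v_a=\sum_b\pi_b\beta_{ab}(1-\beta_{ab})$ and
$$\mu_a=\ell(a)+(\beta\xi)_a-\frac{\sum_{b:\ell(b)=\ell(a)}\pi_b(\beta\xi)_b}{\sum_{b:\ell(b)=\ell(a)}\pi_b}.$$
For $a\ne b$, the difference $\mu_a-\mu_b$ is Gaussian, possibly degenerate. If $\ell(a)\ne\ell(b)$, its mean is nonzero. If $\ell(a)=\ell(b)$, its variance is $\sum_c\pi_c(\beta_{ac}-\beta_{bc})^2>0$. In both cases it is almost surely nonzero. So for each $\varepsilon>0$, there is a compact set $\mathcal K$ of proper parameters with $\mathbb P(\vartheta^n\in\mathcal K)\ge1-\varepsilon$ for large $n$.

*The transforms concentrate.* Write $\chi^n_a=\chi_{\mu^n_a,v^n_a}$. Take distinct nodes $i,j$ in communities $a,b$, and $|s|,|t|\le1$. A third-order Taylor expansion for each independent summand gives
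$$\mathbb Ee^{\mathrm ity_i}=\chi_a^n(t)+O(n^{-1/2}).$$
The variables $y_i,y_j$ are independent given $A_{ij}$, and this edge affects each of them by $O(n^{-1/2})$. Hence
$$\mathbb E\big[A_{ij}e^{\mathrm isy_i+\mathrm ity_j}\big]=\beta_{ab}\chi^n_a(s)\chi^n_b(t)+O(n^{-1/2}).$$
Changing one edge changes $\widehat\varphi(t)$ and $\widehat\kappa(s,t)$ by $O(n^{-3/2})$. By the Efron–Stein inequality, their conditional variances are $O(1/n)$. Integrating over $s$ and $t$,
$$\|\widehat\varphi-\Psi(\vartheta^n)\|+\Big\|\widehat\kappa-\sum_{a,b}\beta_{ab}\pi_a^n\pi_b^n\,\chi_a^n\otimes\chi_b^n\Big\|=O_{\mathbb P}(n^{-1/2}).\tag{6}$$
This also holds for the original transforms.

*Inversion.* By Step 2 and (6), the fitted parameter $\widehat\vartheta$ satisfies $\|\Psi(\widehat\vartheta)-\Psi(\vartheta^n)\|=O_{\mathbb P}(n^{-1/2})$. Lemma A.6 gives $\widehat\vartheta-\vartheta^n=O_{\mathbb P}(n^{-1/2})$ after a permutation. This proves the claim for $\widehat\pi$. It also shows that (6) remains true with $\widehat\pi_a\widehat\chi_a$ in place of $\pi^n_a\chi^n_a$. By the definition of $\widehat\beta$,
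$$\Big\|\sum_{a,b}(\widehat\beta_{ab}-\beta_{ab})\widehat\pi_a\widehat\pi_b\,\widehat\chi_a\otimes\widehat\chi_b\Big\|=O_{\mathbb P}(n^{-1/2}).$$
By linear independence and compactness, the Gram matrix of the functions $\pi_a\chi_a$ has smallest eigenvalue bounded away from zero on a neighborhood of $\mathcal K$. The same holds for their tensor products. Hence $\widehat\beta-\beta=O_{\mathbb P}(n^{-1/2})$. ∎

### A.5 Proof of Theorem 3.5

The polynomials $H^\pm$ below and their non-congruence are due to Ferus et al. (1981). We verify the properties that we need.

**Construction.** Identify $\mathbb R^8$ with pairs of quaternions. Let $E_0(a,b)=(a,-b)$, and let $E_1,\dots,E_4$ be the maps $(a,b)\mapsto(qb,\bar qa)$ for $q=1,\mathbf i,\mathbf j,\mathbf k$. These five matrices are symmetric, traceless, pairwise anticommuting involutions, and $E_0E_1E_2E_3E_4=-I$. On $\mathbb R^{16}$, put
$$\Pi_l^\pm=\mathrm{diag}(E_l,\pm E_l),\qquad H^\pm(x)=\sum_{l=0}^4\langle\Pi^\pm_lx,x\rangle^2.$$
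We omit the sign in statements that hold for both choices. The vectors $\Pi_lx$ are orthogonal and have length $|x|$, and $\nabla H=4\sum_l\langle\Pi_lx,x\rangle\Pi_lx$. Hence
$$x\cdot\nabla H=4H,\qquad|\nabla H|^2=16|x|^2H,\qquad\Delta H=40|x|^2.\tag{7}$$
Since $\Delta|x|^4=72|x|^2$, the quartic $H-\frac59|x|^4$ is harmonic. Thus $\frac95H^\pm$ is the density of a probability measure $\nu^\pm$ with respect to the uniform law on the unit sphere. This measure has mean zero and second moment matrix $I/16$, because a harmonic quartic is orthogonal on the sphere to polynomials of lower degree.

Let $W^\pm$ be the kernel $\frac12+\frac14\langle x,y\rangle$ with latent law $\nu^\pm$, pulled back to $[0,1]$ by a measure-preserving map. It is regular with density $1/2$, has rank 17 and takes values in $[1/4,3/4]$. Also $C(x,y)=\langle x,y\rangle/256$. So $X(x)=\langle\xi,x\rangle$ with $\xi\sim\mathcal N(0,I/256)$, and $\sigma^2=63/256$.

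**The limit laws agree.** Put $\phi_s(\xi)=\int e^{\mathrm is\langle\xi,x\rangle}\,d\nu(x)$. For $s,t\ne0$, the Fourier transforms of $\rho_X$ and $\kappa_X$ are
$$e^{-\sigma^2s^2/2}\phi_s(\xi)\qquad\text{and}\qquad e^{-\sigma^2(s^2+t^2)/2}\Big(\frac{\phi_s\phi_t}2-\frac{\nabla\phi_s\cdot\nabla\phi_t}{4st}\Big)(\xi).$$
By the Funk–Hecke formula, integration against a function of $\langle\omega,x\rangle$ multiplies a spherical harmonic by a scalar that depends only on that function and on the degree. Therefore
$$\phi_s(\xi)=a_s(|\xi|^2)+b_s(|\xi|^2)H(\xi),$$
where $a_s,b_s$ are smooth on $(0,\infty)$ and do not depend on the sign. The gradient of $\phi_s$ is a combination of $\xi$ and $\nabla H(\xi)$. By (7), the pair $(\rho_X,\kappa_X)$ is the same function of $(|\xi|^2,H(\xi))$ for both signs.

Now $H(\xi)=|\xi|^4H(\omega)$, where $\omega$ is uniform on the sphere and independent of $|\xi|$. A homogeneous polynomial $f$ of degree $d$ on $\mathbb R^{16}$ satisfies $\mathbb E\Delta f(\omega)=d(d+14)\mathbb Ef(\omega)$. Applying this to $H^j$ and using (7),
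$$4j(4j+14)\,\mathbb EH(\omega)^j=\big(40j+16j(j-1)\big)\,\mathbb EH(\omega)^{j-1}.$$
The bounded variables $H^+(\omega)$ and $H^-(\omega)$ thus have the same moments, and hence the same law. So $(\rho_X,\kappa_X)$ has the same law for both signs.

The measures that define $W_Q$ are mixtures of rescaled copies of $\rho_X$, $\rho_X\otimes\rho_X$ and $\kappa_X$. Hence $W_Q$ also has the same law for both signs, in both regimes.

**The graphons are inequivalent.** Suppose that they are equivalent. Then infinite independent samples from $\nu^+$ and $\nu^-$ can be coupled to have the same Gram matrix, so they differ by an orthogonal map. Their empirical measures converge to $\nu^\pm$. It follows that $H^-=H^+\circ O$ for some orthogonal $O$.

For a symmetric matrix $\Gamma$, the quadratic form $\sum_{i,j}\Gamma_{ij}\partial_i\partial_jH$ has matrix
$$\mathcal D(\Gamma)=\sum_l\big(8\,\Pi_l\Gamma\Pi_l+4\operatorname{tr}(\Pi_l\Gamma)\,\Pi_l\big).$$
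The minimum of $\operatorname{tr}(\Gamma\mathcal D(\Gamma))$ over symmetric $\Gamma$ of Frobenius norm one is therefore an orthogonal invariant of $H$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(\Gamma\mathcal D(\Gamma))=\sum_l\big(8\operatorname{tr}(\Gamma\Pi_l\Gamma\Pi_l)+4\operatorname{tr}(\Pi_l\Gamma)^2\big)\ge-40,$$
with equality exactly when $\Gamma$ anticommutes with all five $\Pi_l$.

For $H^-$, equality is attained by a multiple of the matrix that exchanges the two copies of $\mathbb R^8$. For $H^+$, a matrix that anticommutes with all five $\Pi_l^+$ also anticommutes with their product $-I$, so it is zero. The two minima differ, which is a contradiction. ∎
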